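\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\hspace*{3ex}}
\newcommand{\Q}{\smallskip\noindent\textbf{Q}: }
\newcommand{\A}{\par\noindent\textbf{A}: }
\newenvironment{code}{\begin{list}{}{\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}}}{\end{list}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal multishift coupling]{Optimal Multishift Coupling\\ of Normal Distributions in Any Dimension\\ (with CFTP on Banach spaces)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multishift coupler for a set $K$ of means is a random function $f$ such that $f(s)-s$ is standard normal for each $s\in K$. Perfect sampling algorithms need the image $f(K)$ to be small. We determine how small it can be, for every set $K$ in every dimension, finite or infinite. The expected size of the image is at least the Wills functional $W(K)$, and we construct a coupler whose image never has more than $\lceil 50\,W(K)\rceil$ points. The factor $50$ becomes $1+o(1)$ for sets that are locally high dimensional. It becomes exactly $1$ for Euclidean balls, and for unions of balls, once their dimension is large enough in terms of their radius. For these sets the least expected image size is $W(K)$ and the least worst-case image size is $\lceil W(K)\rceil$. The latter is also the least number of messages with which the Gaussian channel on $K$ can be simulated exactly.

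We then show that a Gaussian measure on a Banach space has a coupler with finite image precisely when $K$ is bounded in the Cameron--Martin norm, and one with finite expected image size precisely when $K$ has finite Gaussian width. This lets us do coupling from the past (CFTP) for a class of Markov chains on Banach spaces.
\end{abstract}

\maketitle

\section{Primer on Image Size}

\subsection{Multishift couplers}

CFTP \cite{PW} runs a Markov chain from all of its states at once. On a continuous state space it helps a great deal if one step collapses the continuum to a few points. Suppose that a step computes a mean $s$ from the current state and adds normal noise, and let $K$ be the nonempty set of means that can arise. A \emph{multishift coupler for $K$} is a random function $f$ on $K$, jointly measurable in $s$ and the randomness, such that $f(s)-s$ is standard normal for each fixed $s\in K$. We say that $f$ has \emph{size} $N$ if $N$ is a random variable and $f(K)$ never has more than $N$ points.

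Wilson's layered coupler \cite{Wilson} sends an interval of length $\ell$ to $1+\ell/\sqrt{2\pi}$ points on average, and always to fewer than $2+\ell/2.35$ points. In $\R^d$ he applies it to each coordinate, and notes that savings in image size matter more as $d$ grows. He also records, without an answer, the question of whether CFTP can be done on Banach spaces. We therefore work in that generality from the start.

Let $\gamma$ be a centered Gaussian measure on a separable Banach space $\X$, let $G$ be a sample from it, and let $\gamma_s$ be the law of $s+G$. The shifts $s$ will lie in the Cameron--Martin space $H$, since any other shift is singular with respect to $\gamma$. We write $|\cdot|$ and $\ip\cdot\cdot$ for the norm and inner product of $H$, and $\ip sy$ for the usual measurable linear extension to $y\in\X$. A reader who takes $\X=H=\R^d$ will miss nothing before \S\ref{sec:banach}. Suprema over subsets of $H$ are taken over countable dense subsets; up to null sets the choice does not matter.

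We use two standard facts \cite{Bog}. The Cameron--Martin formula says that $\gamma_s$ has density
\[ L_s(y)=\exp\bigl(\ip sy-|s|^2/2\bigr) \]
with respect to $\gamma$. Gaussian concentration says that if $X$ is a supremum of variables $\ip vG$ with $|v|\le r$, and $\E X<\infty$, then $X-\E X$ and $\E X-X$ each exceed $x\ge0$ with probability at most $e^{-x^2/(2r^2)}$.

\subsection{A lower bound}

Define
\[ \bar L=\sup_{s\in K}L_s,\qquad W(K)=\int\bar L\,d\gamma .\]
This is the \emph{Wills functional}. In $\R^d$ it equals $(2\pi)^{-d/2}\int e^{-\operatorname{dist}(y,K)^2/2}\,dy$. For a convex body it equals $\sum_j(2\pi)^{-j/2}V_j(K)$, where the $V_j$ are the intrinsic volumes \cite{Had}.

\begin{claim}\label{cl:lower}
If a coupler for $K$ has size $N$, then $\E N\ge W(K)$.
\end{claim}
\begin{proof}
Given $s_1,\dots,s_n\in K$, partition $\X$ into sets $D_i$ such that $L_{s_i}$ is the largest of the $n$ densities on $D_i$. Those points $f(s_i)$ that fall in their own $D_i$ are distinct. Hence $\E N\ge\sum_i\gamma_{s_i}(D_i)=\int\max_iL_{s_i}\,d\gamma$. Now exhaust a countable dense subset of $K$.
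\end{proof}

An interval has $W=1+\ell/\sqrt{2\pi}$, and $W$ is multiplicative over products. So the layered coupler has the best possible mean size on intervals and on boxes.

\subsection{Questions and answers}\

\Q That proof used nothing about normals. Can the bound be approached for any family of distributions?
\A No. Take the uniform distributions on all $n$-element subsets of a $2n$-element set. The bound is $2$. But the image has to meet every one of these subsets, so it has at least $n+1$ points.

\Q What is wrong with coupling one coordinate at a time?
\A Most sets are not boxes. Let $\kappa_j$ be the volume of the unit ball in $\R^j$. The coordinatewise coupler cuts $\R^d$ into a random grid, and the unit ball meets on average $\sum_j\binom dj(2\pi)^{-j/2}\kappa_j=e^{\Theta(d^{2/3})}$ of its cells. The lower bound for the same ball is $e^{\Theta(\sqrt d)}$.

\Q Why not scatter points independently with intensity $\bar L\,d\gamma$, and let each $s$ pick one of them?
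\A Sometimes that works. In a planar Poisson process of intensity $1/(2\pi)$, the point nearest to $s$ is exactly a standard normal centered at $s$. On the line it fails at every intensity, because the gaps have exponential tails, which are heavier than normal tails. An arbitrary set can look one dimensional at some places and scales and high dimensional at others. The work lies in finding where independent points are not enough, and in showing that the repairs are affordable.

\Q Is the resulting coupler fast to evaluate?
\A We make no such claim. It depends on $K$, and part of it comes from a separation argument. Our results concern the number of points.

\subsection{Historical remarks and further reading}

Multishift couplers with discrete image began with Green and Murdoch's bisection coupler \cite{GM}, whose image on an interval is finite but has infinite expected size. The integral of the supremum of a family of densities is known in information theory as the Shtarkov sum \cite{Sht}. Claim~\ref{cl:lower} is known in that setting. Makur and Singh \cite{MS} give conditions under which a finite family attains it. Cubitt, Leung, Matthews and Winter \cite{CLMW} show that it governs exact channel simulation when non-signalling correlations are allowed, and that shared randomness achieves the same rate asymptotically. Vitale \cite{Vit} related the Wills functional to Gaussian processes. Mourtada \cite{Mou} identified it as the Shtarkov sum of the normal location family, and determined its logarithm up to constant factors.

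Choosing from a shared random list is the basic device of channel simulation \cite{HJMR,LE,Fla}, and layered couplers have been carried to higher dimensions under the name of layered quantizers \cite{LL}. Those results bound an entropy or an expected message length, and allow infinitely many messages. Berta, Fawzi and Oufkir \cite{BFO} use finite independent lists, but allow an error in the output distribution. We know of no earlier exact coupler that comes within a dimension-free factor of Claim~\ref{cl:lower} on general sets, or that attains it on balls in high dimension. For pairwise couplings in Banach spaces see Candellero and Kendall \cite{CK}.

\section{Anchored Multishift Coupling}

\subsection{Introduction}

The \emph{width} of $K$ is $\E\sup_{s\in K}\ip sG$. Its \emph{local width} is
\[ w=\inf_{s\in K}\ \E\sup_{t\in K,\ |t-s|\le1}\ip{t-s}G .\]

\begin{theorem}\label{thm:main}
Suppose that $W=W(K)$ is finite. In each of the following cases $K$ has a multishift coupler whose size has mean $m$ and is always $\lfloor m\rfloor$ or $\lceil m\rceil$.
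\begin{enumerate}
\item[(a)] $K$ is arbitrary, and $m=50\,W$.
\item[(b)] $K$ has local width $w\ge11$, and $m=\bigl(1+16e^{-(w-8)^2/2}\bigr)W$.
\item[(c)] $K$ is a union of closed $k$-dimensional balls of radius $r$, where $k\ge45+406/r^2$, and $m=W$.
\end{enumerate}
\end{theorem}

By Claim~\ref{cl:lower}, the coupler in (c) is exactly optimal, both on average and in the worst case. The balls may lie in different affine subspaces. In particular (c) covers the $r$-neighborhood of any compact set in $\R^d$ when $d\ge45+406/r^2$.

If $K$ is convex with diameter $D$, then shrinking $K$ toward $s$ shows that its local width is at least its width divided by $\max(1,D)$. So (b) gives $m=(1+o(1))W$ for the unit simplex and the unit $\ell_p$ balls as the dimension grows.

\subsection{Comparison of multishift couplers}\

\begin{center}
\begin{tabular}{|l||c|c|}
\hline
 & layered, coordinatewise & anchored\\
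\hline\hline
mean size on a box & $W$ & at most $50W$\\
\hline
mean size on the unit ball, $d\ge451$ & $e^{\Theta(d^{2/3})}$ & $W=e^{\Theta(\sqrt d)}$\\
\hline
within a constant factor on all sets? & no & yes\\
\hline
monotone, with an explicit formula? & yes & no\\
\hline
depends on $K$? & no & yes\\
\hline
\end{tabular}
\end{center}

\subsection{Application to channel simulation}

A sender who knows $s\in K$ shares random coins with a receiver and sends one of $n$ messages. The receiver must output a point whose law is exactly $\gamma_s$. Once we regard all the coins, shared and private, as the randomness of $f$, such a protocol is a coupler of size $n$. Conversely a coupler that chooses from a list of at most $n$ points gives a protocol, in which the message is a position in the list.

Thus $\lceil W\rceil$ messages are always necessary, and $6$ bits more than this are always sufficient. For the ball of radius $r$ in $\R^d$ with $d\ge45+406/r^2$, the least number of messages is exactly
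\[ \biggl\lceil\ \sum_{j=0}^d\binom dj\frac{\kappa_d}{\kappa_{d-j}}\Bigl(\frac r{\sqrt{2\pi}}\Bigr)^j\ \biggr\rceil .\]
The same count applies to the distinct proposals in one coupled Metropolis--Hastings step from this ball, as in \cite{GM}.

\subsection{Anchored multishift coupler}

\subsubsection{Choosing from a list}

We generate the image first, and afterwards decide which point each $s$ goes to. The only obstruction is that the whole list might be trapped too often in a set that $f(s)$ rarely visits. For one distribution this is a theorem of Artstein \cite{Art}. We include a proof because we need measurability in $s$.

\begin{claim}\label{cl:list}
Let $Y_1,\dots,Y_N$ be a random list of points of $\X$, with $1\le N<\infty$. Let $P_s$, for $s\in K$, be probability measures that depend continuously on $s$ in total variation. Suppose that
\begin{equation}\label{eq:trap}
\Pr[Y_1,\dots,Y_N\in B]\le P_s(B)\qquad\text{for all $s\in K$ and all Borel $B$.}
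\end{equation}
Then there is a jointly measurable random function $f$, taking its values in the list, such that $f(s)$ has law $P_s$ for each $s\in K$.
\end{claim}
\begin{proof}
A \emph{rule} $\sigma$ assigns to each list a probability vector $(\sigma_1,\dots,\sigma_N)$. The rules form a closed bounded convex subset $\Sigma$ of the separable Hilbert space of square integrable $\ell^2$-valued functions of the list. So $\Sigma$ is compact and metrizable in the weak topology. Let $\Lambda\sigma$ be the law of the point obtained by picking $Y_i$ with probability $\sigma_i$. For bounded Borel $g$ the map
\[ \sigma\mapsto\int g\,d\Lambda\sigma=\E\sum_i\sigma_ig(Y_i) \]
is weakly continuous on $\Sigma$, since it is the uniform limit of the continuous linear functionals obtained by restricting to the events $N\le n$. Hence $\Lambda\Sigma$ is convex, and compact in the topology generated by these $g$.

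If $P_s\notin\Lambda\Sigma$, the Hahn--Banach theorem gives a $g$ with
\[ \int g\,dP_s>\max_\sigma\int g\,d\Lambda\sigma=\E\max_ig(Y_i).\]
This is impossible, because \eqref{eq:trap} with $B=\{g\le x\}$ says that $\max_ig(Y_i)$ stochastically dominates the law of $g$ under $P_s$.

The set $\{(s,\sigma):\Lambda\sigma=P_s\}$ is therefore a closed subset of $K\times\Sigma$ with nonempty sections. Since $\Sigma$ is a compact metric space, there is a Borel selection $s\mapsto\sigma^s$ \cite{KRN}. A Borel map into a separable $L^2$ space has a jointly measurable version. Wherever that version fails to be a probability vector on $\{1,\dots,N\}$, replace it by $(1,0,\dots,0)$. Draw an independent uniform $U$ from $(0,1)$, and let $f(s)=Y_i$ for the least $i$ with $\sigma^s_1+\dots+\sigma^s_i\ge U$.
\end{proof}

The family $P_s=\gamma_s$ is continuous in total variation, so it remains to build a short list satisfying \eqref{eq:trap}.

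\subsubsection{Distant means}

The next claim is the main estimate. It says that if distant means often explain a sample from $\gamma_s$ as well as $s$ does, then together they put exponentially large mass on every set that $\gamma_s$ almost never misses. The number of these means and the dimension do not enter.

\begin{claim}\label{cl:far}
Let $s\in H$, and let $S\subset H$ be a finite set whose points are at distance at least $\rho>0$ from $s$. Let $\mu$ be a measure with $\mu\ge\gamma_t$ for every $t\in S$. Then for every Borel set $A$,
\[ \gamma_s\bigl(L_t\ge L_s\text{ for some }t\in S\bigr)\le2e^{-\rho^2/8}\mu(A)+2e^{7\rho^2/16}\gamma_s(A^c).\]
\end{claim}
\begin{proof}
Translate so that $s=0$, and write $S=\{v_1,\dots,v_n\}$. Put
\[ u_i=v_i/|v_i|^2,\qquad\psi(y)=\max_i\ip{u_i}y .\]
The event in question is $\{\psi\ge1/2\}$. Where $\psi>5/8$ we have $\max_iL_{v_i}\ge e^{\rho^2/8}$. Since $\mu\ge(\max_iL_{v_i})\gamma$, this gives
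\begin{equation}\label{eq:outer}
\gamma(\psi>5/8)\le e^{-\rho^2/8}\mu(A)+\gamma(A^c).
\end{equation}

Let $D_i$ be the set where $1/2\le\psi\le5/8$ and $i$ is the first index attaining the maximum. We slide $D_i$ toward $v_i$ by the vector $h_i=\tau u_i$, where $\tau=\rho^2/2$. The sets $D_i+h_i$ are still disjoint. Indeed, if $y\in D_i$ and $y'\in D_j$ satisfy $y+h_i=y'+h_j$, then
\[ 0\le\ip{u_i-u_j}{y-y'}=-\tau|u_i-u_j|^2, \]
so $i=j$.

Let $y\in D_i$ and $x=\psi(y)$. Then $\ip{v_i}y=x|v_i|^2$, $\ip{h_i}y=\tau x$, $\ip{v_i}{h_i}=\tau$, and $|h_i|^2\le\rho^2/4$. Consequently
\begin{align*}
\log L_{v_i-h_i}(y)&=(x-\tfrac12)(|v_i|^2-\tau)+\tfrac12\tau-\tfrac12|h_i|^2\ \ge\ \rho^2/8,\\
\log L_{-h_i}(y)&=-\tau x-\tfrac12|h_i|^2\ \ge\ -7\rho^2/16.
\end{align*}
Split $D_i$ into the part $D_i'$ where $y+h_i\in A$ and the remaining part $D_i''$. By disjointness,
\begin{align*}
\mu(A)&\ge\sum_i\gamma_{v_i}(D_i'+h_i)=\sum_i\gamma_{v_i-h_i}(D_i')\ge e^{\rho^2/8}\sum_i\gamma(D_i'),\\
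\gamma(A^c)&\ge\sum_i\gamma(D_i''+h_i)=\sum_i\gamma_{-h_i}(D_i'')\ge e^{-7\rho^2/16}\sum_i\gamma(D_i'').
\end{align*}
These two bounds control $\gamma(1/2\le\psi\le5/8)$. Adding \eqref{eq:outer} finishes the proof.
\end{proof}

\subsubsection{Choosing the anchors}\label{sec:anchors}

Let $\mu=q\,\gamma$ be a measure of finite total mass $m$, with $q\ge\bar L$. It will be the intensity of the list. We assume that for every $s\in K$:
\begin{enumerate}
\item[(H1)] $\mu(A)\ge a$ whenever $0<a\le49$ and $\gamma_s(A^c)\le e^{-a}$;
\item[(H2)] $\gamma_s(q<30L_s)\le1/4$.
\end{enumerate}
Suitable choices of $q$ are made in \S\ref{sec:size}.

Independent points of total intensity $\mu$ all miss $A$ with probability at most $e^{-\mu(A)}$. Accordingly, call a pair $(a,A)$ \emph{bad for $s$} if
\[ \gamma_s(A^c)\le e^{-a}\quad\text{and}\quad\mu(A)<a .\]
Let $n(s)$ be the least value of $\lfloor a\rfloor$ among the bad pairs. Thus $\sqrt{n(s)}$ is the first scale at which independent points may fail $s$. The pair $(a,\X)$ is bad for every $a>m$, so with (H1) we have $49\le n(s)\le m$.

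We select \emph{anchors} greedily from small scales to large, much as one selects codewords in Feinstein's maximal code \cite{Fei}. For $n=49,50,\dots,\lfloor m\rfloor$ in turn, and for as long as possible, add a point $s\in K$ with $n(s)=n$ whose distance from all previous anchors is at least $\sqrt n$.

\begin{claim}\label{cl:anchors}
The selection stops with a finite nonempty set $K_0$ of anchors. Each $s\in K$ is within distance $\sqrt{n(s)}$ of an anchor. There are disjoint sets $C_t$, for $t\in K_0$, with $\gamma_t(C_t)\ge3/4$.
\end{claim}
\begin{proof}
Consider the anchors present at any stage. A later anchor has a value of $n(\cdot)$ at least as large as an earlier one, so each anchor $t$ is at distance at least $\sqrt{n(t)}$ from all the others. Let $C_t$ be the set where $L_t$ strictly exceeds the density of every other anchor. These sets are disjoint.

Write $n=n(t)$. By definition there is a set $A$ with $\gamma_t(A^c)\le e^{-n}$ and $\mu(A)<n+1$. Claim~\ref{cl:far} with $\rho^2=n$ gives
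\[ 1-\gamma_t(C_t)\le2(n+1)e^{-n/8}+2e^{-9n/16}. \]
The right side is decreasing for $n\ge49$, and is below $0.22$ at $n=49$. So $\mu(C_t)\ge\gamma_t(C_t)\ge3/4$, and there can never be more than $4m/3$ anchors. Finally, a point $s$ farther than $\sqrt{n(s)}$ from all anchors would have been added in round $n(s)$.
\end{proof}

\subsubsection{The coupler}

For each anchor $t$, let $Q_t$ be $\gamma_t$ conditioned on the set $F_t=C_t\cap\{q\ge30L_t\}$. By (H2) we have $\gamma_t(F_t)\ge1/2$. Hence $Q_t\le2\gamma_t$, and $15Q_t$ is at most the restriction of $\mu$ to $F_t$. Since the sets $F_t$ are disjoint,
\[ \nu=\mu-15\sum_{t\in K_0}Q_t \]
is a nonnegative measure, of mass $m'=m-15|K_0|$. The points reserved for the anchors are thus taken out of $\mu$ rather than added to it, which is what makes an exact result possible.

\begin{code}
\item Parameters:
\item\ind $K_0=$ the anchors, with $Q_t$, $\nu$ and $m'$ as above
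\item Random variables (all independent):
\item\ind For each $t\in K_0$, list $15$ points drawn from $Q_t$
\item\ind List $\lfloor m'\rfloor$ points drawn from $\nu/m'$
\item\ind With probability $m'-\lfloor m'\rfloor$, list one more point drawn from $\nu/m'$
\item Mapping:
\item\ind $f(s)=$ the listed point chosen for $s$ by Claim~\ref{cl:list}
\end{code}

\begin{claim}\label{cl:works}
Under {\rm(H1)} and {\rm(H2)}, this list satisfies \eqref{eq:trap} with $P_s=\gamma_s$. Its length has mean $m$ and is always $\lfloor m\rfloor$ or $\lceil m\rceil$.
\end{claim}
\begin{proof}
The statement about the length is clear. Fix $s\in K$ and a Borel set $B$. If $\gamma_s(B)=0$, then $Q_t(B)=0$ for every anchor and there is nothing to prove. Otherwise write $\gamma_s(B)=e^{-a}$.

Suppose first that $a<n(s)$. Then $(a,B^c)$ is not bad for $s$, so $\mu(B^c)\ge a$. The list consists of independent entries, the last possibly absent, whose laws $\lambda_j$ add up to $\mu$. It therefore lies in $B$ with probability
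\[ \prod_j\bigl(1-\lambda_j(B^c)\bigr)\le e^{-\mu(B^c)}\le e^{-a}.\]

Suppose instead that $a\ge n(s)$. Then $a\ge49$, and some anchor $t$ has $|t-s|^2\le a$. By H\"older's inequality,
\[ \gamma_t(B)\le\gamma_s(B)^{1/3}\Bigl(\int(L_t/L_s)^{3/2}\,d\gamma_s\Bigr)^{2/3}=e^{-a/3+|t-s|^2/4}\le e^{-a/12}.\]
So the $15$ points drawn from $Q_t$ all lie in $B$ with probability at most $2^{15}e^{-5a/4}$. This is at most $e^{-a}$, because $a/4\ge49/4>15\log2$.
\end{proof}

\subsection{Image size}\label{sec:size}

By Claims \ref{cl:list} and~\ref{cl:works}, to prove Theorem~\ref{thm:main} we need only check (H1) and (H2) for $q=(m/W)\bar L$ in each of the three cases.

\subsubsection{Arbitrary sets}

Take $q=50\bar L$. Then (H2) is immediate. If $\gamma_s(A^c)\le e^{-a}$, then $\mu(A)\ge50(1-e^{-a})$. This concave function of $a$ is at least $a$ at $a=0$ and at $a=49$, and hence in between. This proves (a).

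\subsubsection{Locally high dimensional sets}

When most samples from $\gamma_s$ are explained much better by some other mean, $\bar L$ already has room to spare.

\begin{claim}\label{cl:room}
Suppose that $q\ge\bar L$, and that for all $s\in K$,
\begin{equation}\label{eq:room}
\gamma_s(q\le e^xL_s)\le x/14\qquad\text{for }0<x\le7.
\end{equation}
Then {\rm(H1)} and {\rm(H2)} hold.
\end{claim}
\begin{proof}
Since $\log30<3.5$, we get (H2). Under $\gamma_s$, the $u$-quantile of $q/L_s$ is at least $e^{14u}$ for $0<u\le1/2$. So if $\gamma_s(A)\ge p$ with $p\le1/2$, then
\[ \mu(A)=\int_A\frac q{L_s}\,d\gamma_s\ge\int_0^pe^{14u}\,du .\]
For $a\le\log2$ take $p=1-e^{-a}$. As $e^{14u}\ge1/(1-u)$ on $[0,1/2]$, we get $\mu(A)\ge a$. For $a>\log2$ take $p=1/2$, which gives $\mu(A)\ge(e^7-1)/14>49$.
\end{proof}

For a sample $s+G$ from $\gamma_s$ we have
\begin{equation}\label{eq:R}
R:=\log\frac{\bar L(s+G)}{L_s(s+G)}=\sup_{v\in K-s}\Bigl(\ip vG-\frac{|v|^2}2\Bigr).
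\end{equation}
In case (b), put $\eta=e^{-(w-8)^2/2}$ and $q=(1+16\eta)\bar L$. Restricting \eqref{eq:R} to $|v|\le1$ shows that $R+1/2$ dominates a supremum whose mean is at least $w$. This mean is finite because $\E e^R=W$. Gaussian concentration then gives $\Pr[R\le7]\le\eta$.

Since $\eta\le e^{-9/2}$, we have $\log(1+16\eta)\ge16\eta(1-8\eta)\ge14\eta$. The left side of \eqref{eq:room} is therefore $0$ for $x<14\eta$, and at most $\eta\le x/14$ for $14\eta\le x\le7$. This proves (b).

\subsubsection{Unions of balls}

Take $q=\bar L$, and fix $s\in K$. Any point of a ball of radius $r$ lies on the boundary of a ball of radius $b=r/2$ contained in it. So there are a $k$-dimensional subspace $V\subset H$ and a unit vector $\mathbf e\in V$ such that $K-s$ contains
\[ B_0=\{v\in V:|v+b\mathbf e|\le b\}.\]
Let $Z$ be the component of $G$ in $V$. It is a standard normal vector, and we write $Z=g\mathbf e+Z'$ with $Z'\perp\mathbf e$. By \eqref{eq:R},
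\[ R\ge\tfrac12|Z|^2-\tfrac12\operatorname{dist}(Z,B_0)^2 .\]

Suppose that $R\le x\le7$. If $Z\in B_0$, then $|Z'|^2\le2x$. Otherwise the right side above equals $b\,(|Z+b\mathbf e|-g-b)$, so $|Z+b\mathbf e|\le g+b+x/b$. Squaring gives $|Z'|^2\le2x+2gx/b+x^2/b^2$. In both cases
\[ |Z'|^2\le x\bigl(2+2g^+/b+7/b^2\bigr).\]
Now $Z'$ is independent of $g$, with $\E|Z'|^{-2}=1/(k-3)$ and $2\E g^+<1$. By Markov's inequality and $2/r\le1+1/r^2$,
\[ \Pr[R\le x]\le x\,\frac{2+2/r+28/r^2}{k-3}\le x\,\frac{3+29/r^2}{k-3}\le\frac x{14}.\]
This is \eqref{eq:room}. It proves (c), and completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Possible extensions}

We have not tried to optimize the constants. For worst-case size the $50$ cannot be replaced by anything below $2$ in a bound of the form $CW$, since two nearby means have $W$ close to $1$ and need two points. For mean size we know of no set on which Claim~\ref{cl:lower} is not sharp, but we have not proved that it is always sharp, even for convex polytopes. It would also be interesting to evaluate an optimal coupler quickly, and to let the covariance vary along with the mean.

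\section{Perfect Sampling on Banach Spaces}\label{sec:banach}

\subsection{Background}

Consider the Markov chain
\begin{equation}\label{eq:chain}
X_{t+1}=\Psi(X_t)+G_t,
\end{equation}
where the $G_t$ are independent samples from $\gamma$ and $\Psi:\X\to H$ is a Borel map with bounded range $K$. For example, $\gamma$ could be Wiener measure on $C[0,1]$, and $\Psi(x)$ could be the path $u\mapsto\int_0^u\beta(z,x)\,dz$ for any bounded Borel function $\beta$. We assume no continuity, contraction or monotonicity.

Foss and Tweedie \cite{FT} showed that every uniformly ergodic chain admits CFTP in principle, using a minorization of some power of its kernel. Here we use only the one-step transitions, and we detect coalescence by following finitely many trajectories.

\subsection{Which sets have a finite image}

\begin{theorem}\label{thm:finite}
Let $K\subset H$ be nonempty.
\begin{enumerate}
\item[(a)] $K$ has a coupler of almost surely finite size if and only if it is bounded in $H$.
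\item[(b)] $K$ has a coupler of finite mean size if and only if its width is finite. In that case it has a coupler of bounded size.
\end{enumerate}
\end{theorem}

Thus on the unit ball of an infinite dimensional $H$ the image can be made finite, but its mean size is then necessarily infinite.

\begin{proof}
Let $\xi$ be a standard normal variable. Any coupler satisfies
\[ \Pr[f(s)=f(t)]\le\int\min(L_s,L_t)\,d\gamma=\Pr\bigl[|\xi|>|s-t|/2\bigr].\]
If $K$ is unbounded, we can choose $s_1,s_2,\ldots\in K$ so that these bounds, summed over all pairs, total less than $1$. The points $f(s_j)$ are then all distinct with positive probability.

Suppose that $|s|\le r$ on $K$, and put $M=e^{r^2}$. The Cauchy--Schwarz inequality gives
\[ \gamma_s(B^c)\le\sqrt{M\gamma(B^c)}\qquad\text{and}\qquad\gamma_s(B)\ge\gamma(B)^2/M .\]
Draw $\xi$, and list $N=2+\lceil2M^3/\xi^2\rceil$ independent samples from $\gamma$. We check \eqref{eq:trap}. Null sets $B$ are trivial, so let $\gamma(B)=e^{-\lambda}$. Using $\E e^{-c/\xi^2}=e^{-\sqrt{2c}}$, we see that the list lies in $B$ with probability
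\[ \E e^{-\lambda N}\le e^{-2\lambda}\exp\bigl(-2M\sqrt{M\lambda}\bigr).\]
If $M\lambda\le1/4$, this is at most $e^{-2\sqrt{M\lambda}}\le1-\sqrt{M\lambda}\le\gamma_s(B)$, since $\gamma(B^c)\le\lambda$. If $M\lambda>1/4$, it is at most $e^{-2\lambda}e^{-M}\le\gamma(B)^2/M\le\gamma_s(B)$. Claim~\ref{cl:list} now proves (a).

For (b), by Claim~\ref{cl:lower} and Theorem~\ref{thm:main} it is enough to show that $W(K)$ is finite exactly when the width is finite. Two points $s,t$ have width $|s-t|/\sqrt{2\pi}$, so a set of finite width is bounded. Gaussian concentration then gives $W(K)\le\E\exp\sup_s\ip sG<\infty$. Conversely, if $W(K)<\infty$, then Theorem~\ref{thm:main} and part (a) show that $|s|\le r$ on $K$ for some $r$. By Jensen's inequality the width is at most $\log W(K)+r^2/2$.
\end{proof}

\subsection{CFTP using a common first offer}

A finite image is not enough for CFTP, since the surviving trajectories must also merge. We arrange this by offering one common point to all means before they consult the list, as in the rejection coupler of Murdoch and Green \cite{MG}.

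\begin{theorem}\label{thm:cftp}
The chain \eqref{eq:chain} has a unique stationary distribution, and CFTP samples from it exactly while following only finitely many trajectories. The number of steps needed has a geometric tail. If the range $K$ of $\Psi$ has finite width, at most $1+3\lceil50\,W(K)\rceil$ trajectories are followed at any time.
\end{theorem}
\begin{proof}
Define $z_s$ and a probability measure $P_s$ by
\[ \gamma_s=\tfrac12\min(1,L_s)\,\gamma+z_sP_s .\]
Then $1/2\le z_s\le1$ and $\gamma_s/2\le P_s\le2\gamma_s$, and $P_s$ is continuous in total variation.

Take a list satisfying \eqref{eq:trap} for the family $\gamma_s$. Use the one from Theorem~\ref{thm:main}(a) if the width is finite, and the one from Theorem~\ref{thm:finite}(a) otherwise. Concatenate three independent copies of it. If $p=\gamma_s(B^c)$, the long list lies in $B$ with probability at most
\[ (1-p)^3\le\max\bigl(1-2p,\ (1-p)/2\bigr)\le P_s(B),\]
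where the first term of the maximum serves for $p\le1/3$ and the second for $p\ge1/3$. So Claim~\ref{cl:list} gives a function $f'$, with values in the long list, such that $f'(s)$ has law $P_s$. Fix a jointly measurable version of $L_s(y)$, and use the following randomizing operation.

\begin{code}
\item Random variables (all independent):
\item\ind $f'$ as above,\quad $Y_0$ drawn from $\gamma$,\quad $U_0$ uniform on $(0,1)$
\item Mapping:
\item\ind $s:=\Psi(x)$
\item\ind If $2U_0\le\min(1,L_s(Y_0))$ Then $\phi(x):=Y_0$ Else $\phi(x):=f'(s)$
\end{code}

Then $\phi(x)$ has law $\gamma_{\Psi(x)}$, and the image of $\phi$ lies in a known finite set $I$, consisting of $Y_0$ and the long list.

Suppose that $|s|\le r$ on $K$, and choose $n$ with $\Pr[|I|\le n]\ge1/2$. Given any $n$ means in $K$, Chebyshev's inequality shows that with probability at least $1/2$ they all satisfy $\ip s{Y_0}\ge-r\sqrt{2n}$. In that case they all have $L_s(Y_0)\ge\delta:=\exp(-r\sqrt{2n}-r^2/2)$, and they all accept $Y_0$ if $2U_0\le\delta$. Hence, for two consecutive independent maps, the second sends the set $I$ of the first to a single point with probability at least $\delta/8$.

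Take independent maps $\phi_{-1},\phi_{-2},\dots$. For $T=2,4,8,\dots$, apply $\phi_{-T+1},\dots,\phi_{-1}$ in turn to the finite set $I$ of $\phi_{-T}$, reusing the same maps each time. Stop when only one point remains. Disjoint pairs of maps are independent, so stage $T$ fails with probability at most $(1-\delta/8)^{T/2}$.

The output equals $\phi_{-1}\circ\dots\circ\phi_{-T}(x)$ for all $x$ and all sufficiently large $T$. Applying one more independent map gives a variable with the same law, so that law is stationary. Drawing $x$ from any stationary distribution shows that there is no other.
\end{proof}

\end{document}
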